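# Counting the critical angles between the semidefinite cone and the cone of nonnegative matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the cone of positive semidefinite matrices and the cone of entrywise nonnegative symmetric matrices, both of order $n$. Seeger and Sossa noted that the critical angles between these cones form a set that is nondecreasing in $n$, and they listed conditions that a pair of matrices must satisfy to achieve the maximal angle. We prove that, for large $n$, the number of critical angles lies between $2^{cn^2}$ and $2^{Cn^2}$, where $c$ and $C$ are positive constants. The lower bound holds inside every fixed open subinterval of $(0,\pi)$, with $c$ depending on the subinterval. Consequently, for large $n$, all the necessary conditions of Seeger and Sossa hold at a number of nonmaximal angles that is exponential in the dimension of the space. The proof encodes a linear system with quadratically many free binary entries in an exact critical pair.

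**Keywords** Critical angle · Angular spectrum · Nash antipodal pair · Positive semidefinite matrices · Nonnegative matrices

**Mathematics Subject Classification** 15B48 · 52A40 · 90C26 · 05C50

## 1 Introduction

Critical angles are the stationary values of an angle maximization problem. Iusem and Seeger (2005, 2009) studied them for a single convex cone, and Seeger and Sossa (2016a, b) extended the theory to pairs of cones. Their number measures how much ambiguity the first-order optimality conditions leave. This paper determines the order of the logarithm of that number for two classical cones of matrices.

Let $P,Q$ be nontrivial closed convex cones in a Euclidean space, with dual cones $P^*,Q^*$. Their maximal angle $\Theta(P,Q)$ is the largest angle between unit vectors $u\in P$ and $v\in Q$, and a pair attaining it is *antipodal*. A pair of unit vectors $(u,v)\in P\times Q$ is *critical* if

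$$v-\langle u,v\rangle u\in P^*,\qquad u-\langle u,v\rangle v\in Q^*. \tag{1}$$

It is *Nash antipodal* if its angle cannot be increased by changing only one of the two vectors. Antipodal pairs have both properties. The angles of the critical pairs form the *angular spectrum* $\Gamma(P,Q)$.

We work in the space $\mathrm{Sym}(n)$ of symmetric matrices with the trace inner product. Let $\mathcal P_n$ be the positive semidefinite cone and $\mathcal N_n$ the cone of entrywise nonnegative matrices. Both are self-dual. Put $\Gamma_n:=\Gamma(\mathcal P_n,\mathcal N_n)$.

Earlier work on $\Gamma_n$ deals mostly with its largest element. Goldberg and Shaked-Monderer (2014) used strongly regular graphs to prove that $\Theta(\mathcal P_n,\mathcal N_n)\to\pi$. Seeger and Sossa (2016b, Section 4.1) recorded the inclusion $\Gamma_n\subseteq\Gamma_{n+1}$ and derived necessary conditions for antipodality. Numerical methods were developed by de Oliveira et al. (2023) and Barbarino et al. (2025).

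Cardinality bounds are available for polyhedral cones (cf. Iusem and Seeger 2009), but we know of no earlier estimate of the size of $\Gamma_n$. Strongly regular graphs on at most $n$ vertices supply only polynomially many angles, since the angle depends only on the four parameters of the graph. Our main result is the following.

**Theorem 1.1** *Let $0\le\theta_1<\theta_2\le\pi$. There is a constant $c>0$, depending on $\theta_1,\theta_2$, such that*

$$2^{cn^2}\le \operatorname{card}\big[\Gamma_n\cap(\theta_1,\theta_2)\big]\le\operatorname{card}\Gamma_n\le 4\cdot 7^{2n(n+1)}$$

*for all sufficiently large $n$. In particular, $\bigcup_n\Gamma_n$ is dense in $[0,\pi]$.*

The difficulty lies in the lower bound. The two cones have no parameters, so critical values cannot be separated by perturbing the data. We separate them by an arithmetic argument.

Section 2 proves the upper bound. Section 3 turns linear systems into critical pairs. Section 4 counts the resulting angles in certain special intervals. Section 5 passes to arbitrary intervals and draws the consequences for antipodality.

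### 1.1 Preliminary material

We write $I$ for an identity matrix, $J$ for an all-ones matrix, $\mathbf 1$ for an all-ones vector, and $e_i$ for a coordinate vector. Matrix inequalities are entrywise. For $X\in\mathrm{Sym}(n)$, the notation

$$|X|:=(X^2)^{1/2},\qquad X_\pm:=(|X|\pm X)/2$$

always refers to the spectral absolute value. The map $X\mapsto|X|=2X_+-X$ is the reflection through the convex set $\mathcal P_n$. Hence it is nonexpansive:

$$\big\||X|-|Y|\big\|\le\|X-Y\|. \tag{2}$$

The first proposition is an instance of the known duality for critical angles (cf. Iusem and Seeger 2009; Seeger and Sossa 2016a).

**Proposition 1.2** *Let $(A,B)$ be a critical pair of $(\mathcal P_n,\mathcal N_n)$ with angle $\theta\in(0,\pi)$. Then*

$$C:=\frac{B-\cos\theta\,A}{\sin\theta},\qquad D:=\frac{A-\cos\theta\,B}{\sin\theta}$$

*form a critical pair with angle $\pi-\theta$, and $\langle A,C\rangle=\langle B,D\rangle=0$.*

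*Proof* By (1), $C\in\mathcal P_n$ and $D\in\mathcal N_n$. Direct expansion gives the orthogonality relations, as well as $\|C\|=\|D\|=1$ and $\langle C,D\rangle=-\cos\theta$. Criticality follows from

$$D+\cos\theta\,C=\sin\theta\,A,\qquad C+\cos\theta\,D=\sin\theta\,B. \tag{3}$$

□

**Definition 1.3** Let $t\in(-1,1)$. A nonzero matrix $B\in\mathcal N_n$ is *$t$-critical* if $|B|\ge tB$, with equality at every position where $B$ is positive. Let $\mathcal T_n$ be the set of those $t$ for which a $t$-critical matrix of order $n$ exists.

Adding a zero row and column shows that $\mathcal T_n\subseteq\mathcal T_{n+1}$.

**Proposition 1.4** *The map $\theta\mapsto-\cos2\theta$ is a bijection from $\Gamma_n\cap(\pi/2,\pi)$ onto $\mathcal T_n$.*

*Proof* Let $\theta\in(\pi/2,\pi)$, $\sigma:=-\cos\theta$ and $t:=1-2\sigma^2$. For every symmetric $B$,

$$|B|-tB=2(B_-+\sigma^2B).$$

Suppose that $(A,B)$ is critical with angle $\theta$. Then $B=(B+\sigma A)-\sigma A$ is a difference of orthogonal positive semidefinite matrices, so $B_-=\sigma A$. Hence $|B|-tB=2\sigma(A+\sigma B)$ is nonnegative and orthogonal to $B$. Thus $B$ is $t$-critical.

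Conversely, let $B$ be $t$-critical with unit norm. From $\langle B_-+\sigma^2B,B\rangle=0$ one gets $\|B_-\|=\sigma$. The unit matrix $A:=B_-/\sigma$ satisfies $\langle A,B\rangle=-\sigma$, $B+\sigma A\in\mathcal P_n$ and $A+\sigma B\in\mathcal N_n$. □

**Proposition 1.5** *If $t_1\in\mathcal T_{n_1}$ and $t_2\in\mathcal T_{n_2}$ are positive, then $t_1t_2\in\mathcal T_{n_1n_2}$. Every rational number in $(0,1)$ belongs to some $\mathcal T_n$.*

*Proof* The first claim follows from $|B_1\otimes B_2|=|B_1|\otimes|B_2|$. In order $2j$ one has $|J-I|=I+\frac{j-1}{j}J$, so $(j-1)/j\in\mathcal T_{2j}$. Every rational in $(0,1)$ is a telescoping product of such numbers. □

## 2 An upper bound for the number of critical angles

We use the theorem of Milnor (1964) that a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components. Any two points of a component are joined in it by a continuous path that is differentiable outside a finite set (cf. Bochnak et al. 1998, Chapter 2).

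**Proposition 2.1** *For all $n\ge2$, one has $\operatorname{card}\Gamma_n\le4\cdot7^{2n(n+1)}$.*

*Proof* Take variables $\lambda\in\mathbb R$ and $X,Y,Z,W\in\mathrm{Sym}(n)$. Put $A=X^2$ and $B=Y\circ Y$, where $\circ$ is the entrywise product. The cosines of the critical angles are the values of $\lambda$ on the set defined by

$$\|A\|^2=\|B\|^2=1,\quad\langle A,B\rangle=\lambda,\quad B-\lambda A=Z^2,\quad A-\lambda B=W\circ W.$$

These equations have degree at most four in $2n(n+1)+1$ variables. It suffices to show that $\lambda$ is constant on each component.

Consider a path in this set that is differentiable at an interior parameter $s_0$. The function

$$s\mapsto\langle A(s),B(s_0)-\lambda(s_0)A(s_0)\rangle$$

is nonnegative and vanishes at $s_0$, so its derivative vanishes there. Since $\langle A',A\rangle=0$, this gives $\langle A',B\rangle=0$. In the same way $\langle A,B'\rangle=0$. Hence $\lambda'(s_0)=0$. □

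## 3 Critical pairs built from a linear system

Throughout this section, $r\ge2$ is an integer and

$$t\in\mathcal I_r:=\Big(\frac{r-1}{r+1},\frac r{r+2}\Big)\subseteq\Big(\frac13,1\Big).$$

We put

$$d_r(t):=\frac{t\,[(r+1)t-r+1]}{r(1-t)^2},\qquad \tau_\varepsilon:=\Big(2-\frac{\varepsilon}{3t}\Big)^{-1}\quad(\varepsilon=\pm1).$$

Both numbers $\tau_{\pm1}$ lie in $(1/3,1)$. The function $d_r$ equals $0$ at the left endpoint of $\mathcal I_r$ and $1/2$ at the right endpoint.

### 3.1 Kernels on weighted sets

Let $\Omega$ be a finite set with positive weights $\mu$. A *kernel* is a symmetric function $X$ on $\Omega\times\Omega$. It defines the self-adjoint operator $f\mapsto\sum_yX(\cdot,y)f(y)\mu(y)$ on $L^2(\mu)$. In the natural orthonormal basis, this operator has the matrix

$$\widehat X_{xy}=\sqrt{\mu(x)}\,X(x,y)\sqrt{\mu(y)}.$$

We denote by $|X|$ the kernel of the absolute value of the operator. The conditions of Definition 1.3 hold for $\widehat X$ if and only if they hold for the kernels $X$ and $|X|$.

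The kernel $|X|$ is unchanged when all weights are multiplied by a positive constant. One has $|X\otimes Y|=|X|\otimes|Y|$. Also, $|X+Y|=|X|+|Y|$ when the two operators have orthogonal ranges.

We call $X$ *regular with density $a$* if $\sum_yX(x,y)\mu(y)=a\,\mu(\Omega)$ for every $x$. A scalar added to a kernel stands for a constant kernel.

Suppose that $o\in\Omega$, that $a:=X(o,o)\ge0$, and that $Y$ is a regular kernel with density $a$ on a probability space $(U,\nu)$. To *substitute $Y$ for $o$*, replace $o$ by the set $U$ with weights $\mu(o)\nu$. The new kernel $X'$ equals $Y$ on $U\times U$. Elsewhere it equals the pull-back of $X$ under the map that collapses $U$ to $o$.

**Lemma 3.1** *Outside $U\times U$, the kernel $|X'|$ is the pull-back of $|X|$. On $U\times U$,*

$$|X'|=|X|(o,o)+|Y-a|=|X|(o,o)+|Y|-a.$$

*If $X$ is regular, then $X'$ is regular with the same density.*

*Proof* The kernel $X'$ is the sum of the pull-back of $X$ and the kernel $Y-a$ extended by zero. The first summand acts as $X$ on the functions constant on $U$, and vanishes on their orthogonal complement. The second annihilates those functions, so the two ranges are orthogonal. For the same reason, $|Y|=a+|Y-a|$. □

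### 3.2 From a pattern to a critical pair

A *$t$-pattern* is a kernel with off-diagonal values in $\{0,1\}$ and diagonal values in $\{0,1,\tau_1,\tau_{-1}\}$. A point with diagonal value $\tau_\varepsilon$ is called *special of sign $\varepsilon$*.

The next lemma uses the graph whose vertices are the 15 two-element subsets of $\{1,\dots,6\}$, adjacent when disjoint. Each edge lies in exactly one triangle, and each vertex lies in three. The adjacency matrix $T$ has eigenvalue $6$ on $\mathbf 1$ and eigenvalues $1,-3$ on $\mathbf 1^\perp$. Comparing eigenvalues gives

$$|T|=2I+\tfrac12(J-I-T). \tag{4}$$

So $|T|$ vanishes on the edges, as it would for a bipartite graph, even though there are triangles. This is the collinearity graph of the generalized quadrangle of order $(2,2)$. Goldberg and Shaked-Monderer (2014, Section 6) observed that it yields the angle $3\pi/4$.

**Lemma 3.2** *Let $N$ be a regular $t$-pattern on a weighted set $V$, with density $\frac52d_r(t)$. Suppose that*

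$$|N|\ge0,\qquad |N|(v,v)\ge2\ \text{ for every special } v. \tag{5}$$

*Then $t\in\mathcal T_n$ for $n=120\operatorname{card}V+r$.*

*Proof* *Step 1.* Let $\Omega$ consist of the triples $(v,x,\omega)$, where $v\in V$, $x$ is a vertex of the above graph, and $\omega\in\{\pm1\}^3$. Give $\Omega$ the product probability measure that is proportional to the given weights on $V$ and uniform on the other two factors.

For each $x$, number the three triangles $\Delta\ni x$ by $\iota(x,\Delta)\in\{1,2,3\}$. Let $f_{v,x,\Delta}$ equal $\omega_{\iota(x,\Delta)}$ at the points $(v,x,\omega)$ and zero elsewhere. These functions are pairwise orthogonal, and their norms depend only on $v$. They are also orthogonal to all functions that do not depend on $\omega$.

Writing $\varepsilon(v)$ for the sign of a special point, define

$$W:=\sum_{v\text{ special}}\varepsilon(v)\tau_{\varepsilon(v)}\sum_\Delta\sum_{\substack{x,x'\in\Delta\\x\ne x'}}f_{v,x,\Delta}\otimes f_{v,x',\Delta},\qquad X:=N\otimes T\otimes1+W.$$

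The kernel $X$ is regular with density $\frac6{15}\cdot\frac52d_r(t)=d_r(t)$. Its two summands have orthogonal ranges, so $|X|=|N|\otimes|T|\otimes1+|W|$.

The operator $W$ is an orthogonal sum of multiples of the $3\times3$ matrix $J-I$, whose absolute value is $I+J/3$. Therefore

$$|W|=\sum_{v\text{ special}}\tau_{\varepsilon(v)}\sum_\Delta\sum_{x,x'\in\Delta}\big(\delta_{xx'}+\tfrac13\big)f_{v,x,\Delta}\otimes f_{v,x',\Delta}.$$

We claim that

$$X\ge0,\qquad Y:=|X|-tX+t\ge0,\qquad Y=0\ \text{ wherever } X>0. \tag{6}$$

Consider two points $(v,x,\omega)$ and $(v',x',\omega')$.

*Case 1: $x,x'$ are equal or nonadjacent.* Here $X=0$. If $x=x'$ and $v=v'$ is special, then (4) and (5) give $|X|\ge2\cdot2-3\cdot\frac43=0$. Otherwise $|W|$ vanishes at this pair of points, and again $|X|\ge0$. Hence $Y>0$.

*Case 2: $x,x'$ are adjacent and $N(v,v')\in\{0,1\}$.* Here $X=N(v,v')$ and $|X|=0$. Hence $Y=t(1-X)$.

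*Case 3: $x,x'$ are adjacent and $v=v'$ is special of sign $\varepsilon$.* Let $\Delta$ be the triangle containing $x,x'$, and put $\eta:=\omega_{\iota(x,\Delta)}\omega'_{\iota(x',\Delta)}$. Then

$$X=\tau_\varepsilon(1+\varepsilon\eta),\qquad |X|=\tau_\varepsilon\eta/3.$$

If $\eta=\varepsilon$, then $Y=t-\tau_\varepsilon(2t-\varepsilon/3)=0$. If $\eta=-\varepsilon$, then $X=0$ and $Y\ge t-1/3>0$. This proves (6).

*Step 2.* We remove the constant term from (6) by adding $r$ points. Put

$$s:=\frac{1-t}2,\qquad w:=\frac s{1-rs},\qquad \kappa:=\frac{2(w-s)}t.$$

Since $0<s<1/(r+1)$, one has $s<w<1$. A direct computation gives $\kappa\,d_r(t)=1-w$.

Give the points $o,1,\dots,r$ the weights $1,w,\dots,w$. Let $Z$ be the kernel that equals $1$ off the diagonal, $1-w$ at $(o,o)$, and $0$ on the rest of the diagonal. Its operator is that of the constant kernel $1$, minus $w$ times the identity. Its positive part is therefore the constant kernel $1-w/(1+rw)=1-s$, and

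$$|Z|=1+t-Z.$$

Substitute $\kappa X$ for $o$, and call the resulting kernel $B$. By Lemma 3.1, at the off-diagonal positions outside $\Omega\times\Omega$ one has $B=1$ and $|B|=t$. At the $r$ remaining diagonal positions, $B=0$ and $|B|=1+t$. On $\Omega\times\Omega$,

$$|B|=1+t-2(1-w)+\kappa|X|=\kappa(t+|X|),$$

so that $|B|-tB=\kappa Y$. By (6), $\widehat B$ is $t$-critical. □

Condition (5) can be enforced by placing a pattern inside a Hadamard design.

**Lemma 3.3** *Let $M$ be a power of two. Let $K$ be a regular $t$-pattern with density $a\le1/10$ on a probability space $(U,\nu)$ whose weights are all at least $144/M$. Then there is a regular $t$-pattern $N$ on $M-2+\operatorname{card}U$ points that satisfies (5) and has density*

$$\frac12\Big(1+\frac1{M-1-2a}\Big). \tag{7}$$

*Proof* The hypothesis forces $M\ge144$. Index a matrix $G$ by the $M-1$ nonzero binary vectors of length $\log_2M$, and let $G_{xy}\in\{0,1\}$ be their scalar product modulo two. Then $G\mathbf 1=\frac M2\mathbf 1$ and $G^2=\frac M4(I+J)$. It follows that

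$$|G|=\frac{\sqrt M}2I+\gamma J,\qquad\gamma=\frac{\sqrt M}{2\sqrt M+2}>\frac25.$$

Choose $o$ with $G_{oo}=0$. Let $G'$ be the kernel obtained by changing this entry to $a$, with weights

$$\mu(x):=1+\delta(1-2G_{xo}),\qquad\delta:=\frac{2a}{M-2a}.$$

As a matrix-vector product, $G\mu=\frac M2(\mathbf 1-\delta e_o)$, while $a\mu(o)=\delta M/2$. So every weighted row sum of $G'$ is $M/2$. The total weight is $M-1-\delta$. Hence $G'$ is regular with density (7).

Since $|\sqrt{\mu(x)\mu(y)}-1|\le\delta$,

$$\|\widehat{G'}-G\|\le(M-1)\delta+a(1+\delta)\le4a\le2/5.$$

By (2), no entry of $|\widehat{G'}|$ differs from the corresponding entry of $|G|$ by more than $2/5$. Thus $|G'|\ge0$ and $|G'|(o,o)\ge\sqrt M/4$.

Obtain $N$ by substituting $K$ for $o$. The operators $K-a$ and $|K-a|$ have the same square. Hence, for each $x\in U$,

$$\sum_y\big[|K-a|(x,y)\big]^2\nu(y)=\sum_y[K(x,y)-a]^2\nu(y)\le1.$$

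So every value of $|K-a|$ is at least $-\sqrt M/12$. Lemma 3.1 gives $|N|\ge\sqrt M/6\ge2$ on $U\times U$, and $|N|\ge0$ elsewhere. All special points lie in $U$. □

### 3.3 From a linear system to a pattern

Signs are now represented by blocks of zeros and ones, as in the theory of graph lifts (cf. Bilu and Linial 2006). The solution of the linear system is stored in the weights.

**Lemma 3.4** *Let $Q\in\mathrm{Sym}(\ell)$ have off-diagonal entries in $\{0,\pm2\}$ and diagonal entries in $\{0,-1,\tau_1,\tau_{-1}\}$. Suppose that*

$$Q\xi=b\in\{0,1\}^\ell,\qquad\|\xi\|_\infty\le\tfrac14,\qquad g:=\langle b,\xi\rangle\in[0,\tfrac12].$$

*Put*

$$\Lambda:=\frac1{2+4g}+\sum_{i=1}^\ell\frac1{2-|Q_{ii}|}.$$

*Then there is a regular $t$-pattern with density $\frac1{10}-\frac1{20\Lambda}$ on a probability space with $20(\ell+1)$ points, each of weight at least $1/(80(\ell+1))$.*

*Proof* Define a kernel on $\{0,\dots,\ell\}\times\{\pm1\}^2$ by giving its value at $((i,\omega),(j,\omega'))$ for $i\le j$ and extending by symmetry. For $i<j$, the value is

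$$\begin{cases}(1\pm\omega_1\omega_1')/2&\text{if } i\ge1\text{ and }Q_{ij}=\pm2,\\ (1+\omega_1')/2&\text{if } i=0\text{ and }b_j=1,\\ (1+\omega_2\omega_2')/2&\text{otherwise.}\end{cases}$$

For $i=j=0$, it is zero. For $i=j\ge1$, it is $Q_{ii}\delta_{\omega,\omega'}$ if $Q_{ii}\ge0$, and $\delta_{\omega,-\omega'}$ if $Q_{ii}=-1$. This is a $t$-pattern.

Give $(i,\omega)$ the weight $\alpha_i+\beta_i\omega_1$, where

$$\alpha_0=\frac1{2+4g},\quad\beta_0=0,\qquad\alpha_i=\frac1{2-|Q_{ii}|},\quad\beta_i=-2\alpha_0\xi_i\quad(i\ge1).$$

Every weight is at least $1/4$. The total weight is $4\Lambda\le4(\ell+1)$.

Write $\beta=(\beta_1,\dots,\beta_\ell)$. The weighted row sum at $(i,\omega)$, for $i\ge1$, is

$$2(\Lambda-\alpha_i)+|Q_{ii}|\alpha_i+\omega_1\big[(Q\beta)_i+2\alpha_0b_i\big]=2\Lambda-1.$$

At $(0,\omega)$, it is

$$2(\Lambda-\alpha_0)+2\langle b,\beta\rangle=2\Lambda-(2+4g)\alpha_0=2\Lambda-1.$$

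Take five disjoint copies, with value zero between different copies, and normalize the weights. The density is then $(2\Lambda-1)/(20\Lambda)$. □

The next theorem combines the three lemmas and allows the linear system to be nonsymmetric.

**Theorem 3.5** *Let $t\in\mathcal I_r$, and let $L=L_0+\frac4{3t}L_1$ be an invertible matrix of order $k$. Assume that $L_0$ has entries in $\{0,\pm1\}$ and that $L_1$ is diagonal with $m$ ones and $k-m$ zeros. Suppose that the entries in row $i_0$ and in column $j_0$ of $L^{-1}$ have absolute value at most $1/24$, and that $g:=(L^{-1})_{i_0j_0}\ge0$. Let $M\ge11520(2k+6m+1)$ be a power of two, and define*

$$\Lambda(t,g):=k+4m+m\,\frac{108t^2-4}{81t^2-4}+\frac1{2+4g},$$

$$\Phi(t,g):=5d_r(t)-1-\frac{10\Lambda(t,g)}{(10M-12)\Lambda(t,g)+1}. \tag{8}$$

*If $\Phi(t,g)=0$, then $t\in\mathcal T_{121M+r}$.*

*Proof* We build a symmetric matrix $Q$ of order $\ell:=2k+6m$. It has indices $i'$ and $i''$ for $1\le i\le k$, with $Q_{i'',j'}=2(L_0)_{ij}$.

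For each $i$ with $(L_1)_{ii}=1$ and each $\varepsilon=\pm1$, add three auxiliary indices with diagonal entries $\tau_\varepsilon,-1,-1$. Each of them has entry $2$ against $i'$ and entry $2\varepsilon$ against $i''$. All entries not determined by these rules and by symmetry are zero.

Put $x:=\frac12L^{-1}e_{j_0}$ and $y:=\frac12L^{-T}e_{i_0}$. Set $\xi_{i'}=x_i$ and $\xi_{i''}=y_i$. At an auxiliary index belonging to $(i,\varepsilon)$, with diagonal entry $\delta$, let $\xi$ equal $-2(x_i+\varepsilon y_i)/\delta$. Since $|\delta|>1/3$, one has $\|\xi\|_\infty\le1/4$.

The auxiliary components of $Q\xi$ vanish. The three components of $\xi$ belonging to $(i,\varepsilon)$ have sum

$$-2(x_i+\varepsilon y_i)(\tau_\varepsilon^{-1}-2)=\frac2{3t}(\varepsilon x_i+y_i).$$

Summing over $\varepsilon$ gives

$$(Q\xi)_{i''}=2(Lx)_i,\qquad(Q\xi)_{i'}=2(L^Ty)_i.$$

Thus $b:=Q\xi$ has ones at $j_0''$ and $i_0'$ and zeros elsewhere. Moreover, $\langle b,\xi\rangle=y_{j_0}+x_{i_0}=g$.

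Since $1/(2-\tau_\varepsilon)=(6t-\varepsilon)/(9t-2\varepsilon)$, the number $\Lambda$ of Lemma 3.4 is $\Lambda(t,g)$. Apply Lemma 3.4 and then Lemma 3.3, noting that $11520=144\cdot80$. The equation $\Phi(t,g)=0$ says exactly that the density (7) is $\frac52d_r(t)$. Lemma 3.2 now yields a $t$-critical matrix of order

$$120\,[M-2+20(\ell+1)]+r\le121M+r.$$

□

## 4 Counting critical angles in special intervals

The *length* $\mathcal L(f)$ of a polynomial is the sum of the absolute values of its coefficients. We need a standard form of Liouville's inequality.

**Lemma 4.1** *Let $f,F$ be nonzero integer polynomials of degrees at most $m$ and $4$, respectively. If $f(t)=0$ and $F(t)\ne0$, then*

$$|F(t)|\ge\mathcal L(F)^{1-m}\mathcal L(f)^{-4}.$$

*Proof* Let the primitive minimal polynomial of $t$ have leading coefficient $a$ and roots $t=t_1,\dots,t_j$, where $j\le m$. The lemma of Gauss and the inequality of Landau give $|a|\prod_i\max\{1,|t_i|\}\le\mathcal L(f)$. By the product formula for the resultant, $a^4\prod_iF(t_i)$ is a nonzero integer. It remains to use $|F(t_i)|\le\mathcal L(F)\max\{1,|t_i|\}^4$ for $i\ge2$. □

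The system in the next proof has two chains joined by a free block, which holds the digits of the coefficients of a polynomial. Abrams et al. (2022) used this kind of encoding to count characteristic polynomials of integer matrices. Here, Hadamard blocks make the output so small that Lemma 4.1 separates the resulting angles.

**Theorem 4.2** *Fix $r\ge2$. For all sufficiently large $m$ and all $n\ge10^9m$,*

$$\operatorname{card}(\mathcal T_n\cap\mathcal I_r)\ge2^{m^2}-1.$$

*Proof* Assume $m\ge\max\{50,r\}$, and let $R$ be the power of two with $13m\le R<26m$. Let $H$ be the Sylvester–Hadamard matrix of order $R$. It is symmetric with entries $\pm1$, its first column is $\mathbf 1$, and $H^2=RI$. Let $S$ denote a lower shift matrix of the appropriate order.

*Step 1: the linear systems.* Let $E\in\{0,1\}^{m\times m}$ be nonzero, and let $\bar E:=[\,0\ \ E\,]$ be of size $m\times R$. With $z:=3t/4<3/4$, put

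$$L:=\begin{bmatrix}H&-S&0&0\\-I&H&0&0\\0&-\bar E&z^{-1}I-S&0\\0&0&-e_1e_m^T&H\end{bmatrix}.$$

The diagonal blocks have orders $R,R,m,R$. So $L$ has the form required in Theorem 3.5, with $k=3R+m$.

The upper left submatrix of order $2R$ has least singular value at least $\sqrt R-1\ge24$. The block $z^{-1}I-S$ has least singular value at least $1/3$. Hence $L$ is invertible. Take $j_0=1$ and $i_0=2R+m+1$.

Write $L^{-1}e_1=(p,q,v,w)$ in blocks. Then $\|(p,q)\|\le1/24$. The first two block equations give $(RI-S)q=e_1$, so $q_j=R^{-j}$. The last two give

$$v_i=z\,[v_{i-1}+(\bar Eq)_i],\quad v_0:=0,\qquad w=(v_m/R)\mathbf 1.$$

Hence $0\le v_i\le m^2R^{m-R-1}\le R^{m-R+1}$, and column $j_0$ of $L^{-1}$ satisfies the required bound. Its entry in row $i_0$ is

$$g_E(t)=R^{-R-1}h_E(3t/4),\qquad h_E(z):=\sum_{i,j=1}^mE_{ij}R^{m-j}z^{m+1-i}.$$

On the closure of $\mathcal I_r$,

$$0<g_E(t)\le R^{m-R}. \tag{9}$$

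Next write $L^{-T}e_{i_0}=(p',q',v',w')$. Back substitution gives

$$w'=\mathbf 1/R,\qquad\|v'\|\le3/R,\qquad\|(p',q')\|\le\frac{m}{24}\cdot\frac3R\le\frac1{24}.$$

So row $i_0$ also satisfies the required bound.

*Step 2: one critical angle for each $E$.* Let $M$ be the least power of two allowed in Theorem 3.5. Since $2k+6m+1<164m$, one has $M<4\cdot10^6m$ and $121M+r\le10^9m$. The function $\Phi$ does not depend on $E$.

On the closure of $\mathcal I_r$, and for $g\ge0$, one has $\Lambda\ge1$, and the last fraction in (8) lies in $(0,1)$. Therefore the continuous function $t\mapsto\Phi(t,g_E(t))$ is negative at the left endpoint of $\mathcal I_r$ and positive at the right endpoint. Choose a zero $t_E\in\mathcal I_r$. By Theorem 3.5, $t_E\in\mathcal T_n$.

*Step 3: these angles are distinct.* For $t\in\mathcal I_r$ and $g\ge0$,

$$0<\frac{\partial\Phi}{\partial g}=\frac{10}{[(10M-12)\Lambda+1]^2}\cdot\frac4{(2+4g)^2}\le1. \tag{10}$$

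Define

$$F_0(t):=2r(1-t)^2(81t^2-4)\,[(10M-12)\Lambda(t,0)+1],\qquad F(t):=F_0(t)\,\Phi(t,0).$$

Both are integer polynomials of degree at most four, with coefficients $O(rR^2)$. For large $m$, their lengths are at most $R^3$. Also, $F_0>0$ on $\mathcal I_r$. From $\Phi(t_E,g_E(t_E))=0$, together with (9) and (10), one obtains

$$0<|F(t_E)|\le R^{m-R+3}. \tag{11}$$

Suppose that $t_E=t_{E'}$ with $E\ne E'$. By (10), $g_E(t_E)=g_{E'}(t_E)$. So $t_E$ is a root of the integer polynomial

$$f(t):=4^m\,[h_E(3t/4)-h_{E'}(3t/4)].$$

The rows of $E$ are the base-$R$ digits of the coefficients of $h_E$. Hence $f\ne0$. Its degree is at most $m$, and $\mathcal L(f)\le m4^mR^m\le R^{2m}$. Lemma 4.1 gives

$$|F(t_E)|\ge R^{3(1-m)}R^{-8m}=R^{3-11m}.$$

Comparison with (11) yields $R\le12m$, a contradiction. So the $2^{m^2}-1$ numbers $t_E$ are distinct. □

## 5 Critical angles in an arbitrary interval

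The angles obtained so far lie below $3\pi/4$, and the products in Proposition 1.5 do not cross that threshold. To cross it we use a second tensor construction. For $t,t_1,\dots,t_k\in[0,1]$, put

$$O(t):=\frac1{\sqrt2}\begin{bmatrix}\sqrt{1-t}&\sqrt{1+t}\\\sqrt{1+t}&-\sqrt{1-t}\end{bmatrix},$$

$$\varphi_k(t_1,\dots,t_k):=\Theta\Big(\mathbb R_+^{2^k},\ [O(t_1)\otimes\cdots\otimes O(t_k)]\,\mathbb R_+^{2^k}\Big).$$

The matrix $O(t)$ is orthogonal. The function $\varphi_k$ is continuous, and its cosine is semialgebraic.

**Lemma 5.1** *If $t_i\in\mathcal T_{n_i}\cap(0,1)$ for $1\le i\le k$, then $\varphi_k(t_1,\dots,t_k)\in\Gamma_{n_1\cdots n_k}$.*

*Proof* Take an obtuse critical pair $(A_i,B_i)$ corresponding to $t_i$, and let $(C_i,D_i)$ be as in Proposition 1.2. The coordinates of $D_i$ and $B_i$ in the orthonormal system $(C_i,A_i)$ are the two columns of $O(t_i)$.

Put $n=n_1\cdots n_k$. The $2^k$ Kronecker products whose $i$th factor is $C_i$ or $A_i$ are orthonormal and positive semidefinite. They define a linear isometry from $\mathbb R^{2^k}$ into $\mathrm{Sym}(n)$ that maps the orthant into $\mathcal P_n$.

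This isometry sends the columns of $O(t_1)\otimes\cdots\otimes O(t_k)$ to the Kronecker products whose $i$th factor is $D_i$ or $B_i$. So it maps the second cone into $\mathcal N_n$. All four cones are self-dual, and hence the isometry preserves (1). Apply this to an antipodal pair of the two cones in $\mathbb R^{2^k}$. □

**Lemma 5.2** *One has $\varphi_k(1,\dots,1)=\pi/2$ for every $k$, and $\sup_k\varphi_k(0,\dots,0)=\pi$.*

*Proof* The first claim holds because $O(1)$ is a permutation matrix.

For the second, let $q=2^j$ and $k=4j$. Then $O(0)^{\otimes k}$ is $q^{-2}$ times the character table of the additive group of $\mathbb F_q^4$.

An elliptic quadric in projective three-space over $\mathbb F_q$ has $q^2+1$ points, and exactly $q^2+1$ planes meet it in a single point (cf. Hirschfeld 1985). Let $V$ be the set of nonzero vectors representing its points. Let $V'$ be the set of nonzero linear forms defining those planes. Both sets have $(q^2+1)(q-1)$ elements.

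Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For $l\in V'$, summation over each point of the quadric gives

$$\sum_{x\in V}\chi(l(x))=(q-1)-q^2.$$

The normalized indicator vectors of $V'$ and $V$ therefore show that

$$\cos\varphi_k(0,\dots,0)\le-1+q^{-1}-q^{-2}.$$

Let $j\to\infty$. □

*Proof of Theorem 1.1* The upper bound is Proposition 2.1.

We first show that, for each nonempty open interval $\mathcal J\subseteq(0,1)$, there is $c'>0$ such that

$$\operatorname{card}(\mathcal T_n\cap\mathcal J)\ge2^{c'n^2}\quad\text{for all large } n. \tag{12}$$

Choose a rational $\rho\in\mathcal J$. Both endpoints of $\mathcal I_r$ tend to $1$, so $\rho\,\mathcal I_r\subseteq\mathcal J$ for some $r$. By Proposition 1.5, $\rho\in\mathcal T_{n_0}$ for some $n_0$, and multiplication by $\rho$ injects $\mathcal T_{\lfloor n/n_0\rfloor}\cap\mathcal I_r$ into $\mathcal T_n\cap\mathcal J$. Theorem 4.2 now gives (12).

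By Proposition 1.2, after shrinking the interval we may assume that $\pi/2<\theta_1<\theta_2<\pi$. By Lemma 5.2, there is $k$ with

$$\varphi_k(1,\dots,1)<\theta_1<\theta_2<\varphi_k(0,\dots,0).$$

By continuity, there are rational points of $(0,1)^k$ at which $\varphi_k<\theta_1$ and $\varphi_k>\theta_2$, respectively. Join them in $(0,1)^k$ by a chain of segments with rational endpoints, each parallel to a coordinate axis. Take the segments so short that $\varphi_k$ varies by less than $(\theta_2-\theta_1)/2$ on each.

On some segment, $\varphi_k$ is nonconstant and takes the value $(\theta_1+\theta_2)/2$. All its values on that segment then lie in $(\theta_1,\theta_2)$. A nonconstant continuous semialgebraic function on an interval is strictly monotone on some subinterval (cf. van den Dries 1998, Chapter 3). So, with $k-1$ arguments fixed at rational values, $\varphi_k$ maps an open interval $\mathcal J\subseteq(0,1)$ injectively into $(\theta_1,\theta_2)$.

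By Proposition 1.5, each fixed argument belongs to $\mathcal T_j$ for some order $j$. Let $n_1$ be the product of these orders. Lemma 5.1 gives

$$\operatorname{card}\big[\Gamma_n\cap(\theta_1,\theta_2)\big]\ge\operatorname{card}\big(\mathcal T_{\lfloor n/n_1\rfloor}\cap\mathcal J\big),$$

and (12) completes the proof. □

### 5.1 Criticality versus antipodality

Seeger and Sossa (2016b, Theorem 4.7 and Proposition 4.11) showed that, for $n\ge5$, an antipodal pair $(A,B)$ of $(\mathcal P_n,\mathcal N_n)$ has the following properties:

(a) $A\notin\mathcal N_n$ and $B\notin\mathcal P_n$.

(b) $A$ is the normalized projection of $-B$ onto $\mathcal P_n$, and $B$ is the normalized projection of $-A$ onto $\mathcal N_n$.

(c) $B$ has zero diagonal and commutes with $A$, and $\operatorname{rank}A$ is the number of negative eigenvalues of $B$.

(d) $B$ has at least two eigenvalues of each sign. In particular, $2\le\operatorname{rank}A\le n-2$ and $\operatorname{rank}B\ge4$.

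The next result measures how far these conditions are from being sufficient.

**Corollary 5.3** *Let $3\pi/4\le\theta_1<\theta_2<\pi$. There is $c>0$ such that, for all large $n$, at least $2^{cn^2}$ distinct angles in $(\theta_1,\theta_2)$ are formed by pairs that satisfy (a)–(d) and are Nash antipodal, but are not antipodal.*

*Proof* Take a critical pair $(A,B)$ for each angle supplied by Theorem 1.1, and put $\sigma:=-\langle A,B\rangle>1/\sqrt2$. Property (a) holds because $\sigma>0$. The orthogonal decompositions

$$-B=\sigma A-(B+\sigma A),\qquad-A=\sigma B-(A+\sigma B)$$

and Moreau's theorem give (b), which implies (c).

The squares of the negative eigenvalues of $B$ have sum $\sigma^2>1/2$. With only one negative eigenvalue, this sum would be at most $1/2$ by the Perron–Frobenius theorem. With only one positive eigenvalue, it would be at most $1/2$ because $\operatorname{tr}B=0$. This proves (d).

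For a unit matrix $X\in\mathcal P_n$, condition (1) gives $\langle X,B\rangle\ge-\sigma\langle X,A\rangle\ge-\sigma$. The same argument applies to the other component, so the pair is Nash antipodal. Finally, $\Theta(\mathcal P_n,\mathcal N_n)>\theta_2$ for large $n$. □

The lower bound also applies to two single cones that arise in copositive optimization.

**Corollary 5.4** *Let $\mathcal K_n:=\mathcal P_n+\mathcal N_n$, so that $\mathcal K_n^*=\mathcal P_n\cap\mathcal N_n$. The lower bound of Theorem 1.1 holds for $\Gamma(\mathcal K_n,\mathcal K_n)$ if $\theta_1\ge\pi/2$, and for $\Gamma(\mathcal K_n^*,\mathcal K_n^*)$ if $\theta_2\le\pi/2$.*

*Proof* Let $(A,B)$ be an obtuse critical pair of $(\mathcal P_n,\mathcal N_n)$, and let $(C,D)$ be as in Proposition 1.2. Since $\cos\theta<0$, the identities (3) show that both $C$ and $D$ lie in $\mathcal P_n\cap\mathcal N_n$. Hence $(A,B)$ is critical for $(\mathcal K_n,\mathcal K_n)$, and $(C,D)$ is critical for $(\mathcal K_n^*,\mathcal K_n^*)$. □

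**Remark 5.5** The constants have not been optimized, and the lower bounds say nothing about the small orders used in numerical experiments. We also do not claim that the pairs of Corollary 5.3 are local maximizers when both matrices vary at once. Whether the number of locally maximal angles is exponential in $n^2$ is left open.

## References

Abrams A, Landau Z, Pommersheim J, Srivastava N (2022) On eigenvalue gaps of integer matrices. arXiv:2212.07032

Barbarino G, Gillis N, Sossa D (2025) Computing cone-constrained singular values of matrices. arXiv:2504.04069

Bilu Y, Linial N (2006) Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 26:495–519

Bochnak J, Coste M, Roy M-F (1998) Real algebraic geometry. Springer, Berlin

de Oliveira W, Sessa V, Sossa D (2023) Computing critical angles between two convex cones. arXiv:2310.00081

Goldberg F, Shaked-Monderer N (2014) On the maximal angle between copositive matrices. Electron J Linear Algebra 27:837–850

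Hirschfeld JWP (1985) Finite projective spaces of three dimensions. Oxford University Press, Oxford

Iusem A, Seeger A (2005) On pairs of vectors achieving the maximal angle of a convex cone. Math Program 104:501–523

Iusem A, Seeger A (2009) Searching for critical angles in a convex cone. Math Program 120:3–25

Milnor J (1964) On the Betti numbers of real varieties. Proc Am Math Soc 15:275–280

Seeger A, Sossa D (2016a) Critical angles between two convex cones I. General theory. TOP 24:44–65

Seeger A, Sossa D (2016b) Critical angles between two convex cones II. Special cases. TOP 24:66–87

van den Dries L (1998) Tame topology and o-minimal structures. Cambridge University Press, Cambridge
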